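\documentclass{amsart}
\usepackage{amssymb}
\newcommand{\RR}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\HH}{\mathcal H}
\newcommand{\one}{\mathbf 1}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title[Strong consistency of non-standard drift estimates]{On strong consistency of non-standard drift estimates in models with fractional Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the least squares type estimates of Kozachenko, Melnikov and Mishura for the drift parameter of an equation driven by fractional Brownian motion with $H>\frac12$, alone or together with a Wiener process. Their consistency theorems require the integrand to be either smooth on average or non-random. We prove a general theorem which requires instead that the integrand can be predicted from the past. It implies both known results for the fractional model and sharpens them to the optimal iterated logarithm order. For linear models we obtain a necessary and sufficient condition. For nonlinear models of Ornstein--Uhlenbeck type we find the exact growth of the denominator that guarantees consistency, and a necessary and sufficient condition when the drift is monotone and the denominator grows at least at this rate. The main tool is an almost sure growth bound for integrals with respect to fractional Brownian motion.
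\end{abstract}

\maketitle

\section{Introduction}

In diffusion models the error of a drift estimate is usually a martingale divided by its bracket, so strong consistency follows once the bracket diverges. Models with long memory lack this structure. If the noise is a fractional Brownian motion (fBm) $B^H$ with $H>\frac12$, the structure can be restored by a singular integral transformation, which leads to the maximum likelihood estimate \cite{KLB,TV}. Another possibility is least squares with the Skorokhod integral, studied for dissipative equations in \cite{HN,HNZ}. The resulting expression, however, cannot be evaluated without knowing the parameter.

Kozachenko, Melnikov and Mishura \cite{KMM} proposed non-standard estimates for general equations, built from pathwise integrals. They are explicit functionals of the observations and do not involve $H$. In the purely fractional model the error is $\int_0^T\varphi\,dB^H/V_T$, where $\varphi$ is the ratio of the coefficients along the solution and $V_T=\int_0^T\varphi^2dt$. Strong consistency is proved in \cite{KMM} under a growth restriction on a fractional derivative of $\varphi$, and separately for non-random $\varphi$ under a polynomial lower bound on $V_T$. The underlying bounds for the noise were refined in \cite{MRSS} and extended to multifractional noise in \cite{DKMR}. Particular classes of non-random $\varphi$ were treated in \cite{BMZ}, and the non-ergodic Ornstein--Uhlenbeck process in \cite{BEO}. For discrete time regression with long memory, see \cite{Y,IW}. We do not know of any necessary and sufficient condition in the setting of \cite{KMM}.

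The present paper contains three results on these estimates. Theorem~\ref{main} replaces the smoothness of $\varphi$ by the accuracy with which $\varphi_t$ can be predicted at time $t-h$. It contains Theorems 4 and 5 of \cite{KMM} and improves them to an order that cannot be lowered. Theorem~\ref{linear} characterizes strong consistency for non-random $\varphi$. Theorem~\ref{nonlinear} treats nonlinear equations with additive noise, without ergodicity and without uniform regularity in time. For a drift with bounded space derivative it shows that $V_T/T\to\infty$ suffices, and that this threshold is exact. For a monotone drift it also decides the critical case $V_T\asymp T$. All three theorems cover mixed models as well.

The idea that conditioning on the past can replace regularity of the integrand is known on bounded intervals. It underlies the stochastic sewing lemma \cite{Le,MP} and the mixed Wiener--Young integral of Hairer and Li \cite{HL}, and Dokuchaev \cite{D} constructs integrals with respect to fBm under a restriction on the mean square prediction error. Those works give moment bounds. Here we need an almost sure bound as $T\to\infty$ in terms of random norms of the integrand, because the denominator $V_T$ is random.

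Section 2 describes the model, the estimates and a decomposition of the noise. Growth bounds for integrals are proved in Section 3. Section 4 gives the general consistency theorem and then turns to linear and Ornstein--Uhlenbeck type models. Three technical proofs are deferred to the Appendix.

\section{The model and preliminaries}

\subsection{Description of the model}
Fix $H\in(\frac12,1)$. Let $(\F_t)_{t\in\RR}$ be a filtration satisfying the usual conditions and let $B$ be a two-sided $(\F_t)$-Wiener process. We take fBm in the Mandelbrot--Van Ness form
\[
B^H_t=\int_\RR\Big(\int_0^tk(v-s)\,dv\Big)dB_s,\qquad k(v)=c_Hv^{H-\frac32}\one_{v>0}.
\]
Let $W$ be an $(\F_t)$-Wiener process, possibly correlated with $B$. We observe an adapted solution of
\begin{equation}\label{sde}
X_t=x_0+\theta\int_0^ta(s,X_s)\,ds+\int_0^tb(s,X_s)\,dB^H_s+\int_0^tc(s,X_s)\,dW_s ,
\end{equation}
where $\theta\in\RR$ is unknown. For strong solutions, the above representation of $B^H$ is no restriction if $c\equiv0$ or if $W$ and $B^H$ are independent.

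We write $\|f\|_{p,T}$ for the norm in $L_p[0,T]$ and $\|f\|_p$ for the norm in $L_p(\RR)$. The letter $C$ denotes positive non-random constants that may change from line to line.

\subsection{The estimates and the known conditions}
If $c\equiv0$, assume that $b(t,X_t)\ne0$ and put
\[
\varphi_t=\frac ab(t,X_t),\qquad V_T=\int_0^T\varphi_t^2\,dt,\qquad
\theta^{(2)}_T=\frac1{V_T}\int_0^T\frac{\varphi_t}{b(t,X_t)}\,dX_t .
\]
In the mixed case assume that $c(t,X_t)\neq0$ and put
\[
\varphi_1(t)=\frac ac(t,X_t),\qquad V_T=\int_0^T\varphi_1^2(t)\,dt,\qquad
\theta^{(3)}_T=\frac1{V_T}\int_0^T\frac{\varphi_1(t)}{c(t,X_t)}\,dX_t .
\]
The superscripts are those of \cite{KMM}. Let $\hat\theta_T$ stand for either estimate. Then
\begin{equation}\label{error}
\hat\theta_T-\theta=\frac{I_T+M_T}{V_T},\qquad I_T=\int_0^Tu_t\,dB^H_t .
\end{equation}
In the first case $u=\varphi$ and $M=0$. In the second, $u_t=(ab/c^2)(t,X_t)$ and $M_T=\int_0^T\varphi_1dW$. Our standing assumption is the following.
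\begin{enumerate}
\item[$(A)$] Almost surely, $V_T<\infty$ for all $T$, and $u$ is locally H\"older continuous of some order greater than $1-H$.
\end{enumerate}
It holds under the assumptions on the coefficients made in \cite{KMM}, and it places no restriction on the growth of the H\"older constants. Under $(A)$, $I_T$ is a Young integral and coincides with the generalized Lebesgue--Stieltjes integral \cite{Z}. By the standard limit theorems for continuous local martingales, a.s.
\begin{equation}\label{mart}
M_T=o(V_T)\ \text{ on }\{V_\infty=\infty\},\qquad M_T=O(1)\ \text{ on }\{V_\infty<\infty\}.
\end{equation}

Let $1-H<\alpha<1$ and $h_\alpha(t)=t^{\alpha-1}\one_{t>0}/\Gamma(\alpha)$. If $\varphi=h_\alpha*f$ with $f$ locally integrable on $\RR^+$, then $f$ is the fractional derivative $\mathcal D^\alpha_{0+}\varphi$, and we put $F_T=\|f\|_{1,T}$. Theorems 4 and 5 of \cite{KMM} give the strong consistency of $\theta^{(2)}_T$ under either of the following conditions, for some $\delta>0$:
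\begin{enumerate}
\item[$(B_4)$] $T^{H+\alpha-1}(\log T)^{1+\delta}F_T/V_T\to0$ a.s.\ for some $\alpha$;
\item[$(B_5)$] $\varphi$ is non-random and $\liminf_{T\to\infty}V_T/T^{2H-1+\delta}>0$.
\end{enumerate}

\subsection{Decomposition of the noise}
For $j,n\in\mathbb Z$ put $k_j=k\one_{(2^{j-1},2^j]}$, $\bar k_n=k\one_{(2^n,\infty)}$ and
\[
Z^j_t=\int_\RR k_j(t-s)\,dB_s,\qquad \bar Z^n_t=\int_\RR\bar k_n(t-s)\,dB_s .
\]
These are stationary Gaussian processes with standard deviations $C2^{j(H-1)}$ and $C2^{n(H-1)}$. The kernels have bounded variation, so the processes have continuous versions. For $m<n$ we have $\bar Z^m=\bar Z^n+\sum_{m<j\le n}Z^j$. The next lemma is proved in the Appendix.

\begin{lemma}\label{expansion}
Almost surely, for every function $f$ that is locally H\"older of order greater than $1-H$, all $0\le S<T$ and all $n\in\mathbb Z$,
\[
\int_S^Tf\,dB^H=\int_S^Tf_t\bar Z^n_t\,dt+\sum_{j\le n}\int_S^Tf_tZ^j_t\,dt .
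\]
\end{lemma}

The variable $Z^j_t$ is independent of $\F_{t-2^j}$, which motivates the following notion.

\begin{definition}
A \emph{$j$-predictor} is a process $(g_t)_{t\ge0}$ with locally square integrable paths such that $(g_{s+2^j})_{s\ge-2^j}$ is progressively measurable. A \emph{family of predictors} is a sequence $(g^j)_{j\in\mathbb Z}$ in which $g^j$ is a $j$-predictor.
\end{definition}

Examples are non-random functions, the delayed process $u_{t-2^j}\one_{t\ge2^j}$, and the optional version of $E(u_t\mid\F_{t-2^j})$ when $Eu_t^2$ is locally bounded.

\section{Auxiliary results for integrals with respect to fractional Brownian motion}

We use two classical facts: the Gaussian isoperimetric inequality \cite[Sections 1.1 and 3.1]{LT} and Dudley's tail bound \cite[Theorem 8.1.6]{V}.
\begin{enumerate}
\item[$(G_1)$] Let $\xi_i$ be countably many centered jointly Gaussian variables with variances at most $\sigma^2$, let $d_i\in\RR$, and put $\Xi=\sup_i(\xi_i+d_i)$. If $P(\Xi\le0)\ge\frac12$, then $P(\Xi>\sigma x)\le e^{-x^2/2}$ for $x>0$.
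\item[$(G_2)$] Let $Y$ be a continuous process on $[0,1]$ with $Y_0=0$ and $P(|Y_y-Y_{y'}|>\sigma x|y-y'|^{1/2})\le2e^{-x^2/2}$ for all $y,y'$ and $x>0$. Then $P(\sup|Y|>C\sigma x)\le2e^{-x^2}$ for $x\ge1$, with an absolute constant $C$.
\end{enumerate}

Fix exponents $p$ and $r$ such that
\begin{equation}\label{pr}
1/H<r\le2,\qquad 1<p\le r.
\end{equation}
Young's convolution inequality with $\frac1\rho=\frac32-\frac1r$ gives
\begin{equation}\label{young}
\Big\|\int f_t\,k_j(t-\cdot)\,dt\Big\|_2\le\|k_j\|_\rho\|f\|_r=C2^{j(H-\frac1r)}\|f\|_r .
\end{equation}
For $n\ge3$ and $j\le n$ put $L_{n,j}=\sqrt{\log(n(n-j+1))}$. Since $H>1/r$,
\begin{equation}\label{sumL}
\sum_{j\le n}2^{j(H-\frac1r)}L_{n,j}\le C2^{n(H-\frac1r)}\sqrt{\log n}.
\end{equation}

Our first bound holds simultaneously for all integrands.

\begin{lemma}\label{pathwise}
Almost surely, for all sufficiently large $n$, all $j\le n$ and all $f\in L_r$ vanishing outside $[0,2^n]$,
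\begin{align*}
\Big|\int fZ^jdt\Big|&\le C2^{n(1-\frac1p)}2^{j(H-1)}\|f\|_p+C2^{j(H-\frac1r)}L_{n,j}\|f\|_r,\\
\Big|\int f\bar Z^ndt\Big|&\le C2^{n(H-\frac1r)}\sqrt{\log n}\,\|f\|_r .
\end{align*}
\end{lemma}

\begin{proof}
Let $q=p/(p-1)$. We have $E\|Z^j\|_{q,2^n}^q=C2^n2^{jq(H-1)}$. Hence $P(\|Z^j\|_{q,2^n}\le R)\ge\frac12$ for $R=C2^{n/q}2^{j(H-1)}$ with a suitable $C$. Put
\[
\Xi=\sup_f\Big(\int fZ^jdt-R\|f\|_p\Big),
\]
where $f$ runs over the unit ball of $L_r[0,2^n]$. Since $p\le r$, a countable dense subset gives the same supremum. By H\"older's inequality, $P(\Xi\le0)\ge\frac12$. Now $(G_1)$ and \eqref{young} yield
\[
P\big(\Xi>2\|k_j\|_\rho L_{n,j}\big)\le n^{-2}(n-j+1)^{-2}.
\]
This is summable over $n$ and $j\le n$, and the Borel--Cantelli lemma gives the first inequality.

For the second, repeat the argument for $\bar Z^n$ with $p=r$, so that $R=C2^{n(H-1/r)}$. In place of \eqref{young}, use that the standard deviation of $\int f\bar Z^ndt$ is at most $C2^{n(H-1)}\|f\|_1\le C2^{n(H-1/r)}\|f\|_r$.
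\end{proof}

For predictors, the term with $\|f\|_p$ can be dropped. Given a family of predictors, define
\begin{equation}\label{GP}
\begin{gathered}
G_T=1+\|u\|_{r,T}+\sup_j\|g^j\|_{r,T},\qquad
N_T=T^{H-\frac1r}G_T\sqrt{\log\log(T+G_T)},\\
\Pi_T=T^{1-\frac1p}\sum_{j:\,2^j<2T}2^{j(H-1)}\|u-g^j\|_{p,T}.
\end{gathered}
\end{equation}
Thus $N_T$ measures the size of the integrand, and $\Pi_T$ collects the prediction errors at all time lags. Infinite values are allowed.

\begin{lemma}\label{predict}
For any family of predictors, almost surely, for all sufficiently large $T$,
\[
\sum_{j:\,2^j<2T}\Big|\int_0^Tg^j_tZ^j_t\,dt\Big|\le CN_T .
\]
\end{lemma}

\begin{proof}
First let $f$ be a $j$-predictor that vanishes outside a fixed bounded interval and satisfies $\|f\|_r\le A$ with $A$ non-random. Since $f_t$ is $\F_{t-2^j}$-measurable, the stochastic Fubini theorem gives
\[
\int f_tZ^j_t\,dt=\int\Big(\int f_tk_j(t-s)\,dt\Big)dB_s .
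\]
The inner integral involves only $f_t$ with $t\le s+2^j$, so it is adapted. By \eqref{young}, the bracket of this It\^o integral is at most $\|k_j\|_\rho^2A^2$. The exponential martingale inequality gives
\begin{equation}\label{subg}
P\Big(\Big|\int fZ^jdt\Big|>x\|k_j\|_\rho A\Big)\le2e^{-x^2/2}.
\end{equation}

Now fix $A,S>0$ and put $e_t=\int_0^t|g^j_s|^rds$ and
\[
Y_y=\int_0^Sg^j_t\one_{\{e_t\le yA^r\}}Z^j_t\,dt,\qquad 0\le y\le1.
\]
For $y'<y$, the process $g^j_t\one_{\{y'A^r<e_t\le yA^r,\ t\le S\}}$ is a $j$-predictor. Its $L_r$-norm is at most $A(y-y')^{1/r}\le A(y-y')^{1/2}$. Hence $Y$ is continuous, $Y_0=0$, and by \eqref{subg} we may apply $(G_2)$ with $\sigma=\|k_j\|_\rho A$. If $T\le S$ and $e_T\le A^r$, then $\int_0^Tg^jZ^jdt=Y_y$ with $y=e_T/A^r$. Letting $S\to\infty$, we obtain for $x\ge1$
\[
P\Big(\exists T:\ \|g^j\|_{r,T}\le A,\ \Big|\int_0^Tg^jZ^jdt\Big|>C2^{j(H-\frac1r)}Ax\Big)\le2e^{-x^2}.
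\]

Take $A=2^i$ and $x^2=2L_{n,j}^2+2\log(i+1)$. The probabilities are summable over $n\ge3$, $j\le n$ and $i\ge0$. So, almost surely, none of these events occurs for large $n$. For $2^{n-1}<T\le2^n$ with $G_T<\infty$, choose $i$ such that $G_T\le2^i<2G_T$. Summing over $j\le n$ and using \eqref{sumL} completes the proof.
\end{proof}

Together these lemmas give the growth bound.

\begin{theorem}\label{growth}
Let $(A)$ and \eqref{pr} hold. There is a constant $C=C(H,p,r)$ such that, for any family of predictors, almost surely
\[
\Big|\int_0^Tu_t\,dB^H_t\Big|\le C(N_T+\Pi_T)\quad\text{for all sufficiently large }T.
\]
\end{theorem}

\begin{proof}
Let $2^{n-1}<T\le2^n$. By Lemma~\ref{expansion},
\[
|I_T|\le\Big|\int_0^Tu\bar Z^ndt\Big|+\sum_{j\le n}\Big|\int_0^T(u-g^j)Z^jdt\Big|+\sum_{j\le n}\Big|\int_0^Tg^jZ^jdt\Big| .
\]
By Lemma~\ref{pathwise}, the first term is at most $CN_T$. The same lemma, the inequality $\|u-g^j\|_{r,T}\le G_T$ and \eqref{sumL} bound the second by $C(\Pi_T+N_T)$. Lemma~\ref{predict} bounds the third.
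\end{proof}

For non-random integrands we need a maximal inequality in terms of the exact variance. For $f\in L_2(\RR^+)$ with bounded support, put
\begin{equation}\label{Hnorm}
\begin{split}
\|f\|_\HH^2=E\Big(\int f\,dB^H\Big)^2&=H(2H-1)\iint f_sf_t|t-s|^{2H-2}ds\,dt\\
&=C\int_\RR|\hat f(\lambda)|^2|\lambda|^{1-2H}d\lambda .
\end{split}
\end{equation}
We always take the continuous version of the Wiener integral $\int_0^tf\,dB^H$.

\begin{lemma}\label{maximal}
There are constants $C_0$ and $C$, depending only on $H$, such that for every such $f$:
\begin{enumerate}
\item[(a)] $\sum_i\|f\one_{\Delta_i}\|_\HH^2\le C_0\|f\|_\HH^2$ for any finite family of disjoint bounded intervals $\Delta_i$;
\item[(b)] $P\big(\sup_t|\int_0^tf\,dB^H|>Cx\|f\|_\HH\big)\le e^{-x^2}$ for $x\ge1$.
\end{enumerate}
\end{lemma}

Here $f$ may change sign. The proof is in the Appendix.

\section{Main results}

All statements about events are understood up to null sets.

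\subsection{A general theorem on strong consistency}

\begin{theorem}\label{main}
Let $(A)$ hold. Take any $p,r$ satisfying \eqref{pr} and any family of predictors, and define $N_T,\Pi_T$ by \eqref{GP}. Then $\hat\theta_T\to\theta$ on the event
\begin{equation}\label{cond}
\frac{N_T+\Pi_T}{V_T}\to0,\qquad T\to\infty .
\end{equation}
If $c\equiv0$, then a.s.\ $|\theta^{(2)}_T-\theta|\le C(N_T+\Pi_T)/V_T$ for all large $T$ with $V_T>0$.
\end{theorem}

\begin{proof}
Since $N_T\to\infty$, relation \eqref{cond} implies $V_\infty=\infty$. It remains to combine \eqref{error}, \eqref{mart} and Theorem~\ref{growth}.
\end{proof}

The predictors do not enter the estimate, so they may depend on $\theta$. The two simplest choices already improve $(B_4)$ and $(B_5)$.

\begin{corollary}\label{cor}
Let $(A)$ hold and $c\equiv0$. Each of the following conditions implies that \eqref{cond} holds a.s.\ for suitable exponents and predictors, so that $\theta^{(2)}_T$ is strongly consistent:
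\begin{enumerate}
\item[$(B_4')$] $T^{H+\alpha-1}\sqrt{\log\log T}\,F_T/V_T\to0$ a.s.\ for some $\alpha\in(1-H,1)$;
\item[$(B_5')$] $\varphi$ is non-random and $V_T/(T^{2H-1}\log\log T)\to\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
The predictors chosen below satisfy $\|g^j\|_{r,T}\le\|\varphi\|_{r,T}$. Since $V_T>0$ eventually, we have $G_T=O(\|\varphi\|_{r,T})$, and H\"older's inequality gives $T^{H-1/r}G_T=O(T^{H-1/2}\sqrt{V_T})$. Along those $T$ for which $V_T>T^2$, this yields $N_T=O(V_T^{3/4}\log V_T)=o(V_T)$. Along the remaining $T$ we have $\log\log(T+G_T)=O(\log\log T)$. It is therefore enough to show that
\begin{equation}\label{reduced}
T^{H-\frac1r}\|\varphi\|_{r,T}\sqrt{\log\log T}+\Pi_T=o(V_T).
\end{equation}

Under $(B_5')$, take $p=r=2$ and $g^j=\varphi$. Then $\Pi_T=0$, and \eqref{reduced} is the assumption.

Under $(B_4')$, take $g^j_t=\varphi_{t-2^j}\one_{t\ge2^j}$. Since $\alpha>1-H$, we can satisfy \eqref{pr} with $\frac1r>1-\alpha$ and $\frac1p>2-H-\alpha$. From $\varphi=h_\alpha*f$ we get
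\begin{gather*}
\|\varphi\|_{r,T}\le\|h_\alpha\|_{r,T}F_T=CT^{\alpha-1+\frac1r}F_T,\\
\|\varphi-g^j\|_{p,T}\le\|h_\alpha-h_\alpha(\cdot-2^j)\|_pF_T=C2^{j(\alpha-1+\frac1p)}F_T .
\end{gather*}
The last norm is finite because $p(1-\alpha)<1<p(2-\alpha)$. As $H+\alpha-2+\frac1p>0$, summation over $j$ gives $\Pi_T\le CT^{H+\alpha-1}F_T$, and \eqref{reduced} follows.
\end{proof}

Example~\ref{sharp} below shows that the iterated logarithm is optimal in both conditions.

\begin{remark}
The sufficiency of $(B_4')$ also has a direct proof. Let $1-\alpha<\gamma<H$ and let $K_T$ be the $\gamma$-H\"older seminorm of $B^H$ on $[0,T]$. Self-similarity, Fernique's theorem and the Borel--Cantelli lemma along $T=2^n$ give $K_T=O(T^{H-\gamma}\sqrt{\log\log T})$. Moreover, $|I_T|\le CT^{\gamma+\alpha-1}K_T\|\mathcal D_{0+}^\alpha u\|_{1,T}$ by the definition of the generalized Lebesgue--Stieltjes integral. This argument uses no adaptedness, so the same replacement of the logarithm is valid in \cite[Theorem 6]{KMM} under the dependence between $W$ and $B^H$ allowed there.
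\end{remark}

\subsection{Strong consistency in linear models}
In the model
\[
dX_t=X_t\big(\theta a(t)\,dt+b(t)\,dB^H_t+c(t)\,dW_t\big),\qquad x_0\ne0,
\]
both $u$ and $V$ are non-random. In that situation the question has a complete answer. It takes the form of Prokhorov's criterion for the strong law with independent summands \cite{P}. Assumption $(A)$ is not needed here, since $I_T$ is a Wiener integral.

\begin{theorem}\label{linear}
Let $u$ and $V$ be non-random, with $u$ locally square integrable, $V_T<\infty$ for all $T$, and $V_\infty=\infty$. For $l\ge0$ put
\[
T_l=\inf\{T:V_T=2^l\},\qquad\sigma_l=\|u\one_{[T_l,T_{l+1})}\|_\HH .
\]
Then $\hat\theta_T$ is strongly consistent if and only if
\begin{equation}\label{prokh}
\sum_{l=0}^\infty\exp\{-\varepsilon4^l/\sigma_l^2\}<\infty\quad\text{for every }\varepsilon>0,
\end{equation}
where terms with $\sigma_l=0$ are zero. If \eqref{prokh} fails, then $P(\hat\theta_T\to\theta)=0$.

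If instead $0<V_\infty<\infty$ and $c\equiv0$, then $\theta^{(2)}_T$ does not converge to $\theta$ even in probability.
\end{theorem}

\begin{proof}
By \eqref{mart} we only have to study $I_T/V_T$. Let \eqref{prokh} hold. Then $2^l/\sigma_l\to\infty$. For any $\delta>0$ and large $l$, Lemma~\ref{maximal}(b) gives
\[
P\Big(\sup_{T_l\le t\le T_{l+1}}|I_t-I_{T_l}|>\delta2^l\Big)\le\exp\{-C^{-2}\delta^24^l/\sigma_l^2\}.
\]
Hence these suprema are $o(2^l)$ a.s. Adding them up gives $\sup_{t\le T_{l+1}}|I_t|=o(2^l)$, and therefore $I_T=o(V_T)$.

Now let the series diverge for some $\varepsilon$, and put $\xi_l=I_{T_{l+1}}-I_{T_l}$. Lemma~\ref{maximal}(a) with the single interval $[T_l,T_{l+1})$ shows that
\[
E\Big(\xi_l-\sum_{i<l}d_i\xi_i\Big)^2\ge\sigma_l^2/C_0\quad\text{for all real }d_i .
\]
Thus the conditional law of $\xi_l$ given $\xi_0,\dots,\xi_{l-1}$ is Gaussian with variance at least $\sigma_l^2/C_0$. A Gaussian variable with unit variance and any mean exceeds $x\ge0$ in modulus with probability at least $C^{-1}e^{-x^2}$. With $\delta=\sqrt{\varepsilon/C_0}$ we obtain
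\[
P(|\xi_l|>\delta2^l\mid\xi_0,\dots,\xi_{l-1})\ge C^{-1}\exp\{-\varepsilon4^l/\sigma_l^2\}.
\]
By L\'evy's conditional Borel--Cantelli lemma, a.s.\ $|\xi_l|>\delta2^l$ infinitely often. This excludes $I_T/V_T\to0$.

For the last statement choose $S$ with $V_S>0$. By Lemma~\ref{maximal}(a), for $T\ge S$ the Gaussian variable $\theta^{(2)}_T-\theta$ has variance at least $\|\varphi\one_{[0,S]}\|_\HH^2/(C_0V_\infty^2)>0$.
\end{proof}

\begin{example}\label{sharp}
Let $c\equiv0$ and $\varphi_t=(t+16)^{H-1}\sqrt{\log\log(t+16)}$. Then
\[
V_T\sim(2H-1)^{-1}T^{2H-1}\log\log T,\qquad T_{l+1}/T_l\to2^{1/(2H-1)}.
\]
By \eqref{Hnorm}, $\sigma_l\asymp\varphi_{T_l}T_l^H$, so $4^l/\sigma_l^2\asymp\log\log T_l\asymp\log l$. Hence \eqref{prokh} fails and $P(\theta^{(2)}_T\to\theta)=0$.

On the other hand, $\int_0^t\varphi_sds\le Ct\varphi_t$, and $|\varphi'_s|\le C\varphi_t/t$ for $s\in[t/2,t]$. Therefore
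\[
|\mathcal D^\alpha_{0+}\varphi(t)|=\frac1{\Gamma(1-\alpha)}\Big|\frac{\varphi_t}{t^\alpha}+\alpha\int_0^t\frac{\varphi_t-\varphi_s}{(t-s)^{1+\alpha}}ds\Big|\le Ct^{-\alpha}\varphi_t .
\]
For $\alpha\in(1-H,H)$ this gives $F_T=O(T^{H-\alpha}\sqrt{\log\log T})$. So the ratio in $(B_4')$ is bounded, and the ratio in $(B_5')$ has a positive limit. In neither condition can $\log\log T$ be replaced by a function of smaller order.
\end{example}

\begin{example}
Let $c\equiv0$ and $\varphi_t=\mu(t)\sin t$, where $\mu$ is positive and non-increasing on $[0,\infty)$. Put $f=\varphi\one_{[T_l,T_{l+1})}$. The second mean value theorem gives $|\hat f(\lambda)|\le C\mu(0)$ for $|\lambda|\le\frac12$. Using Plancherel's identity for $|\lambda|>\frac12$ in \eqref{Hnorm}, we get $\sigma_l^2\le C2^l$. Thus $\theta^{(2)}_T$ is strongly consistent exactly when $V_\infty=\infty$, however slow the divergence, whereas $(B_5)$ requires polynomial growth.
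\end{example}

\subsection{Strong consistency in models of Ornstein--Uhlenbeck type}
Consider the equation
\begin{equation}\label{additive}
dX_t=\theta a(t,X_t)\,dt+b(t)\,dB^H_t+c(t)\,dW_t
\end{equation}
under the following assumptions.
\begin{enumerate}
\item[$(E_1)$] The non-random functions $a,b,c$ are locally H\"older of order greater than $1-H$, and $b$ lies between two positive constants. Either $c\equiv0$, or $c$ lies between two positive constants and $W$ is independent of $B$.
\item[$(E_2)$] The function $a$ is continuously differentiable in $x$, and $|\partial_xa(t,x)|\le K(1+t)^{-\kappa}$ for some $K>0$ and $\kappa\in[0,1)$.
\end{enumerate}
Then \eqref{additive} has a unique solution and $(A)$ holds. Put
\[
\nu=1-2\kappa(1-H)\in(2H-1,1],\qquad\Lambda_T=\int_0^Tt^{\kappa(2H-1)}|\partial_xa(t,X_t)|\,dt .
\]
By $(E_2)$ we have $\Lambda_T\le CT^\nu$. The basic case is $\kappa=0$, where $\nu=1$ and $\Lambda_T=\int_0^T|\partial_xa(t,X_t)|\,dt$. We call the drift \emph{monotone} if $\partial_xa\ge0$ everywhere or $\partial_xa\le0$ everywhere.

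\begin{theorem}\label{nonlinear}
Let $(E_1)$ and $(E_2)$ hold, and let $\Omega_0=\{\liminf_{T\to\infty} V_T/T^\nu>0\}$.
\begin{enumerate}
\item[(a)] We have $\hat\theta_T\to\theta$ on $\Omega_0\cap\{\Lambda_T/V_T\to0\}$, and in particular on $\{V_T/T^\nu\to\infty\}$.
\item[(b)] If the drift is monotone, then on $\Omega_0$ we have $\hat\theta_T\to\theta$ if and only if $\Lambda_T/V_T\to0$.
\item[(c)] If the drift is monotone and $|\partial_xa(t,x)|\ge K^{-1}(1+t)^{-\kappa}$, then
\[
\{\hat\theta_T\to\theta\}=\{V_T/T^\nu\to\infty\}.
\]
\end{enumerate}
\end{theorem}

The theorem follows from a two-sided comparison of $I_T$ with $\Lambda_T$. We prove this comparison in the Appendix, using conditional expectations as predictors.

\begin{proposition}\label{compare}
Let $(E_1)$ and $(E_2)$ hold, and put $U_T=T^\nu+V_T$. Then $I_T=o(U_T)$ on the event $\{\Lambda_T=o(U_T)\}$. If the drift is monotone, then a.s.
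\begin{equation}\label{lower}
|I_T|\ge C^{-1}\Lambda_T-o(U_T).
\end{equation}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{nonlinear}]
By \eqref{mart}, $M_T=o(U_T)$ a.s. On $\Omega_0$ we have $U_T=O(V_T)$, so (a) follows from \eqref{error} and the proposition.

Let the drift be monotone. If $\hat\theta_T\to\theta$, then $I_T=o(U_T)$, and \eqref{lower} gives $\Lambda_T=o(U_T)$. On $\Omega_0$ this means $\Lambda_T=o(V_T)$, which proves (b). In case (c) we have $\Lambda_T\ge C^{-1}T^\nu$ for $T\ge1$, so $\Lambda_T=o(U_T)$ forces $V_T/T^\nu\to\infty$. The reverse inclusion is part of (a).
\end{proof}

Part (c) with $\kappa=0$ covers the Vasicek model $a(t,x)=a_1(t)x+a_0(t)$ with $|a_1|$ between two positive constants, for every $\theta$.

\begin{example}
Let $b\equiv1$, $c\equiv0$ and $a(t,x)=\log(e+t)\sin t+f(x)$, where $f\in C^1$ is non-constant and $f,f'$ are bounded. Then $V_T\sim\frac12T\log^2T$, so $\theta^{(2)}_T$ is strongly consistent for every $\theta$.

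Here $\varphi$ is random, so $(B_5)$ does not apply. Moreover, $\int_s^Th_\alpha(t-s)\sin t\,dt$ is bounded uniformly in $s\le T$. Hence, whenever $F_T$ is defined,
\[
CF_T\ge\int_0^T\varphi_t\sin t\,dt\sim\tfrac12T\log T .
\]
Thus $(B_4)$, and even $(B_4')$, fails for every $\alpha$.
\end{example}

\begin{example}
The threshold $T^\nu$ is exact for every $\kappa\in[0,1)$. Let $a(t,x)=-(1+t)^{-\kappa}x$, $b\equiv1$, $c\equiv0$, $x_0=0$ and $\theta>0$. Then $X_t$ is the Wiener integral over $[0,t]$ of a positive function not exceeding $\exp\{-\theta(t-s)(1+t)^{-\kappa}\}$. Hence $EX_t^2\le C(1+t)^{2\kappa H}$. Gronwall's lemma gives
\[
\sup_{n\le t\le n+1}|X_t|\le C\Big(|X_n|+\sup_{n\le t\le n+1}|B^H_t-B^H_n|\Big),
\]
so $X_t=O(t^{\kappa H+\varepsilon})$ a.s.\ for every $\varepsilon>0$, by the Borel--Cantelli lemma. Since $\kappa(2H-1)<\nu$,
\[
\theta V_T+I_T=\int_0^T\varphi\,dX=-\frac{X_T^2}{2(1+T)^{\kappa}}-\frac\kappa2\int_0^T\frac{X_t^2\,dt}{(1+t)^{1+\kappa}}=o(T^\nu).
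\]
Together with \eqref{lower} and $\Lambda_T\asymp T^\nu$, this gives $\liminf V_T/T^\nu>0$. The same display then shows that $\theta^{(2)}_T\to0\ne\theta$ a.s. For $\kappa=0$ this failure of the pathwise estimate was observed in \cite{HN}.
\end{example}

\begin{remark}
Let $c\equiv0$ and let the noise coefficient be $b(t)\sigma(x)$, where $\sigma>0$ is smooth and Lipschitz. The substitution $x\mapsto\int_0^xdy/\sigma(y)$ leads to \eqref{additive} and changes neither $\varphi$ nor the estimate. So Theorem~\ref{nonlinear} applies with $\sigma\,\partial_x(a/\sigma)$ in place of $\partial_xa$. For the fully general equation \eqref{sde} we claim only the sufficient condition \eqref{cond}.
\end{remark}

\appendix
\section{}

\begin{proof}[Proof of Lemma~\ref{expansion}]
Put $Q^m_t=B^H_t-\int_0^t\bar Z^m_vdv$. The increment $Q^m_t-Q^m_{t'}$ is the integral of $s\mapsto\int_{t'}^t(k-\bar k_m)(v-s)\,dv$ with respect to $B$. We have $0\le k-\bar k_m\le k$ and $\|k-\bar k_m\|_1=C2^{m(H-1/2)}$. So for $\frac12<\gamma<H$ the standard deviation of this increment is at most
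\[
\min\big\{|t-t'|^H,\ C2^{m(H-\frac12)}|t-t'|^{\frac12}\big\}\le C2^{m(H-\gamma)}|t-t'|^\gamma .
\]
By Kolmogorov's criterion, the H\"older norm of $Q^m$ of any order less than $\gamma$ on a bounded interval has expectation $O(2^{m(H-\gamma)})$. This is summable over $m\le0$. Hence a.s., as $m\to-\infty$, $Q^m\to0$ locally in every H\"older norm of order less than $H$. Continuity of the Young integral gives $\int_S^Tf\bar Z^mdt\to\int_S^Tf\,dB^H$. It remains to write $\bar Z^m=\bar Z^n+\sum_{m<j\le n}Z^j$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{maximal}]
(a) For one interval this is the classical multiplier property of indicators \cite{S}. We prove the general case by duality. For $g\in L_2(\RR)$ put
\[
[g]^2=\iint\frac{(g(x)-g(y))^2}{|x-y|^{2H}}\,dx\,dy=C\int|\hat g(\lambda)|^2|\lambda|^{2H-1}d\lambda .
\]
By \eqref{Hnorm}, $\|f\|_\HH=C\sup\{\int fg\,dx:\ g\in L_2(\RR),\ [g]\le1\}$. Since $0<2H-1<1$, the fractional Hardy inequality \cite[Theorem 1.1]{FS} states that
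\[
\int g^2(x)|x-z|^{1-2H}dx\le C[g]^2\quad\text{for every }z\in\RR.
\]
For an interval $\Delta$, apply it at both endpoints to get
\[
[g\one_\Delta]^2\le[g]^2+2\int_\Delta g^2(x)\int_{\RR\setminus\Delta}|x-y|^{-2H}dy\,dx\le C[g]^2 .
\]
Choose $g_i$ with $[g_i]\le\|f\one_{\Delta_i}\|_\HH$ and $\int_{\Delta_i}fg_i\,dx\ge C^{-1}\|f\one_{\Delta_i}\|_\HH^2$, and put $g=\sum_ig_i\one_{\Delta_i}$. At most two summands contribute to any difference $g(x)-g(y)$, so $[g]^2\le2\sum_i[g_i\one_{\Delta_i}]^2$. Consequently,
\[
\sum_i\|f\one_{\Delta_i}\|_\HH^2\le C\int fg\,dx\le C\|f\|_\HH[g]\le C\|f\|_\HH\Big(\sum_i\|f\one_{\Delta_i}\|_\HH^2\Big)^{1/2}.
\]

(b) We control the process by its variation in mean square, a device familiar from \cite{JM}. Put $Y_t=\int_0^tf\,dB^H$. Let $v(t)$ be the supremum of the sums in (a) over families of subintervals of $[0,t]$. Then $E(Y_t-Y_s)^2\le v(t)-v(s)$ for $s<t$, and $v\le C_0\|f\|_\HH^2$. The Sudakov--Fernique comparison \cite[Section 3.3]{LT} with a Wiener process at times $v(t)$ gives $E\sup|Y|\le2E\sup Y\le C\|f\|_\HH$. So $\sup|Y|\le C\|f\|_\HH$ with probability at least $\frac12$. Since $EY_t^2\le C_0\|f\|_\HH^2$, the claim follows from $(G_1)$.
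\end{proof}

\begin{proof}[Proof of Proposition~\ref{compare}]
Conditioning on $W$, we may assume that
\[
X_t=y_t+\theta\int_0^ta(s,X_s)\,ds+\int_0^tb(s)\,dB^H_s
\]
with $y$ continuous and non-random, and that the filtration is generated by the increments of $B$. The constants below do not depend on $y$. We have $u_t=w(t)a(t,X_t)$, where $w=1/b$ or $w=b/c^2$ lies between positive constants. Also $\|u\|_{2,T}^2\le CV_T$, and $E\sup_{t\le T}u_t^2<\infty$ by Gronwall's lemma. Put $\psi_t=w(t)\partial_xa(t,X_t)$.

Call $(2^{n-1},2^n]$ the $n$th block, and for $t$ in this block put $m=m(t)=\lfloor\kappa n\rfloor$. Note that $2^n2^{m(2H-2)}\asymp2^{n\nu}$. Fix an integer $J\ge0$. Constants that depend on $J$ are written $C_J$. Choose $n_0\ge3$ such that $\lfloor\kappa n\rfloor+J\le n-2$ for all $n\ge n_0$, and put $t_0=2^{n_0-1}$.

\emph{Step 1: the predictors.} Let $D$ be the Malliavin derivative with respect to $B$. Since $\partial_xa$ is bounded, Picard iteration and the chain rule \cite[Lemma 1.2.3, Proposition 1.2.3]{N} show that $X_t\in\mathbb D^{1,2}$, $D_su_t=\psi_tD_sX_t$, and
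\[
D_sX_t=\theta\int_0^t\partial_xa(v,X_v)D_sX_v\,dv+\int_0^tb(v)k(v-s)\,dv .
\]
Thus, for $0\le s\le t$,
\[
D_sX_t=\int_s^t\exp\Big\{\theta\int_v^t\partial_xa(z,X_z)\,dz\Big\}b(v)k(v-s)\,dv .
\]
Let $t>t_0$ and $t-2^{m+J}\le s\le t$. Then $s\ge2^{n-2}$, so $|\partial_xa|\le C2^{-m}$ on $[s,t]\times\RR$. It follows that $|\psi_t|\le C2^{-m}$ and
\begin{equation}\label{DX}
C^{-1}e^{-C2^{-m}(t-s)}(t-s)^{H-\frac12}\le D_sX_t\le C_J(t-s)^{H-\frac12}.
\end{equation}
Define
\[
R_t=\int_{t-2^{m+J}}^tk(t-s)D_sX_t\,ds .
\]
The integral $\int\psi_tR_t\,dt$ is a truncation of the trace term that links the Young and Skorokhod integrals \cite[Section 5.2]{N}. From \eqref{DX}, keeping only $s\ge t-2^m$ for the lower bound, we get
\begin{equation}\label{R}
C^{-1}t^{\kappa(2H-1)}\le R_t\le C_Jt^{\kappa(2H-1)},\qquad t>t_0 .
\end{equation}
The constant on the left does not depend on $J$.

For $t>t_0$ and $j\le m(t)+J$, put $g^j_t=E(u_t\mid\F_{t-2^j})$ and $\eta^j_t=u_t-g^j_t$. For all other $t$ and $j$, put $g^j_t=\eta^j_t=0$. With optional versions, $(g^j)$ is a family of predictors. In the first case the Clark--Ocone formula \cite[Proposition 1.3.14]{N} gives
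\begin{equation}\label{CO}
\eta^j_t=\int_{t-2^j}^tE(\psi_tD_sX_t\mid\F_s)\,dB_s ,
\end{equation}
and by \eqref{DX} and Burkholder's inequality,
\begin{equation}\label{eta}
(E|\eta^j_t|^4)^{1/4}\le C_J2^{-m}2^{jH}.
\end{equation}
Applying Lemma~\ref{expansion} on each block, we obtain
\begin{align*}
I_T-I_{t_0}&=\int_{t_0}^Tu_t\bar Z^{m(t)+J}_tdt+\sum_j\int_0^Tg^j_tZ^j_tdt+\int_{t_0}^T\sum_j\eta^j_tZ^j_t\,dt\\
&=:I'_T+I''_T+I'''_T .
\end{align*}
The rearrangement is justified because $\sum_jE\int_0^T|\eta^j_tZ^j_t|\,dt<\infty$ by \eqref{eta} and $2H>1$.

\emph{Step 2: the term $I'_T$.} On the $n$th block, $\bar Z^{m+J}=\bar Z^n+\sum_{m+J<j\le n}Z^j$. By Lemma~\ref{pathwise} with $p=r=2$ and by \eqref{sumL}, for large $n$ the part of this block lying in $[0,T]$ contributes at most
\[
C\sqrt{V_T}\,\big(2^{-J(1-H)}2^{n\nu/2}+2^{n(H-\frac12)}\sqrt{\log n}\big).
\]
Sum over the blocks that meet $[t_0,T]$. Since $\nu>2H-1$ and $\sqrt{T^\nu V_T}\le U_T$,
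\[
|I'_T|\le C2^{-J(1-H)}U_T+o(U_T).
\]

\emph{Step 3: the term $I''_T$.} By \eqref{eta}, $E\sum_j\|\eta^j\|_{2,2^n}^2\le C_J2^{n\nu}$. By the Borel--Cantelli lemma, a.s.\ this sum is at most $n^22^{n\nu}$ for large $n$. Since $|g^j|\le|u|+|\eta^j|$, for $r=2$ we get $G_T=O(\sqrt{U_T}\log T)$. Only indices with $2^j<2T$ contribute to $I''_T$. Lemma~\ref{predict} and the inequality $T\le U_T^{1/\nu}$ give
\[
I''_T=O\Big(U_T^{\frac12+\frac{2H-1}{2\nu}}\log^2U_T\Big)=o(U_T).
\]

\emph{Step 4: the term $I'''_T$.} For $t>t_0$ and $j\le m+J$ put
\[
\zeta^j_t=\eta^j_tZ^j_t-\psi_t\int k_j(t-s)D_sX_t\,ds,\qquad\zeta_t=\sum_{j\le m+J}\zeta^j_t .
\]
Then $I'''_T=\int_{t_0}^T\psi_tR_t\,dt+\int_{t_0}^T\zeta_t\,dt$. By \eqref{CO} and the conditional It\^o isometry, $E(\zeta^j_t\mid\F_{t-2^j})=0$. By \eqref{DX} and \eqref{eta}, $(E|\zeta^j_t|^2)^{1/2}\le C_J2^{-m}2^{j(2H-1)}$. Therefore $\zeta_t$ is $\F_t$-measurable,
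\[
E(\zeta_t\mid\F_{t-2^{m+J}})=0,\qquad(E\zeta_t^2)^{1/2}\le C_J2^{m(2H-2)} .
\]
Within a block, $\zeta_s$ and $\zeta_t$ are thus uncorrelated when $|t-s|\ge2^{m+J}$. For a subinterval $\Delta$ of the $n$th block this gives
\[
E\Big(\int_\Delta\zeta_t\,dt\Big)^2\le C_J2^{2m(2H-2)}|\Delta|\min\{|\Delta|,2^m\}\le C_J2^{2m(2H-2)}|\Delta|^{\frac32}2^{\frac m2}.
\]
For each $i\ge0$ divide the block into $2^i$ equal intervals. Up to a null set, any initial segment of the block is a disjoint union of such intervals, at most one for each $i$. Bounding the maximum at each level by the square root of the sum of squares, we obtain
\begin{align*}
E\sup_{2^{n-1}\le T\le2^n}\Big|\int_{2^{n-1}}^T\zeta_t\,dt\Big|
&\le C_J2^{m(2H-2)}2^{\frac{3n+m}4}\sum_{i\ge0}2^{-\frac i4}\\
&\le C_J2^{n\nu}2^{-\frac{n(1-\kappa)}4}.
\end{align*}
Hence these suprema are $o(2^{n\nu})$ a.s., and $\int_{t_0}^T\zeta_t\,dt=o(T^\nu)$.

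\emph{Step 5: conclusion.} We have shown that a.s., for every $J$,
\begin{equation}\label{final}
\limsup_{T\to\infty}\frac1{U_T}\Big|I_T-\int_{t_0}^T\psi_tR_t\,dt\Big|\le C2^{-J(1-H)} .
\end{equation}
By \eqref{R}, the integral in \eqref{final} is at most $C_J\Lambda_T$ in modulus. So on $\{\Lambda_T=o(U_T)\}$ we have $\limsup|I_T|/U_T\le C2^{-J(1-H)}$ for every $J$, which is the first claim.

If the drift is monotone, then $\psi$ has constant sign, and by \eqref{R} the modulus of the integral is at least $C^{-1}(\Lambda_T-\Lambda_{t_0})$, with $C$ independent of $J$. Therefore
\[
\liminf_{T\to\infty}\frac{|I_T|-C^{-1}\Lambda_T}{U_T}\ge-C2^{-J(1-H)} .
\]
Letting $J\to\infty$ gives \eqref{lower}.
\end{proof}

\end{document}
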